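# The Label Complexity of Near-Oracle Set Size for Class-Conditional Prediction under Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A class-conditional prediction set helps its user only if it is short. After distribution shift, an audit with order $K\log K$ target labels is known to recover the score quantiles of all $K$ classes to a fixed accuracy. We ask how many labels make the sets themselves nearly as small as the oracle's, with simultaneous coverage at the nominal level and no assumption on the scores. With $O(K\log K)$ labels, the best possible size guarantee is a power of $K$ times the oracle size, even if most coverage levels are excused. To stay within a factor $\rho$ outside a set of levels of arcsine measure $\beta$, the minimax budget is $(2+o(1))K\log^3K/(\beta\log\rho)^2$. Classical tolerance limits with equal class counts attain this constant. Adaptive sampling, active labeling and randomized sets cannot improve it, and the hardest classifiers have Zipf-like confusions. At one prescribed level, threshold rules can be a factor $K$ too large at every budget, while randomized sets reach excess size $\varepsilon$ with $\Theta(K^3\varepsilon^{-2}\log K)$ labels. Even the weaker conformal guarantee needs $\Theta(\log^2K)$ labels per class for a constant factor at most levels.

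## 1 Introduction

A prediction set replaces a classifier's single guess with a list of candidate labels. Class-conditional coverage asks that the list contain the truth with probability $1-\alpha$ within each class. Someone must then examine the list, so its length is the price of the guarantee.

Under unrestricted shift, useful lists require target labels. Han et al. (2026) show that $\Theta(K\varepsilon^{-2}\log K)$ fixed, stratified labels are necessary and sufficient to recover every class quantile within $\varepsilon$. Their lower bound does not concern set size, because the size changes in their hard family cancel. Yet size is where the cost appears in their experiments. On a 60-class task, their audit returns sets 2.25 to 4.4 times as large as those of ordinary classwise calibration.

Quantile accuracy does not explain this inflation. A good classifier lists a few labels out of $K$, and a small safety margin in coverage can multiply that number. It is not clear whether a better audit could avoid the multiplication.

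**Central question.** By what factor must audited prediction sets exceed the oracle's, and how many target labels reduce that factor to a constant?

The answer depends on whether the target law can be tailored to the coverage level. If it can, the law may place a cliff in the oracle's size curve exactly at $\alpha$, and the cost is cubic in $K$. A single law cannot have cliffs everywhere, so we also allow a small exceptional set of levels. The cost then falls to $K\log^3K$, and we find its leading constant.

Our contributions are:

- We determine the sharp minimax label complexity of approximating the oracle size, both for threshold rules and for arbitrary randomized sets. The upper bounds need no regularity. The lower bounds allow any adaptive mixture of stratified, stream and active queries.
- We show that the $K\log K$ budget for quantile recovery leaves a polynomial size inflation.
- At a prescribed level, we prove that threshold rules admit no nontrivial guarantee and that randomized sets need $\Theta(K^3\varepsilon^{-2}\log K)$ labels.
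- We show that two of the three logarithms remain under ordinary conformal validity, where Mondrian calibration is optimal in order.

## 2 Related work

**Classwise audits.** Tolerance limits (Wilks, 1941) give coverage with high probability over the calibration sample. Mondrian calibration gives classwise coverage on average over it (Vovk, 2012). Ding et al. (2023) cluster classes to cope with small per-class samples. The closest work is Han et al. (2026), whose model, benchmark and tolerance rule we adopt. We also borrow two of their proof devices: offsetting perturbations that fix the feature law, and a posterior that factors over coordinates. Oliveira and Saporito (2026) calibrate from label proportions. Their lower bounds concern coverage estimation at a fixed threshold and, as they note, do not bound set size.

**Set size.** Sadinle et al. (2019) identify the smallest classwise sets, and Dhillon et al. (2024) compute the expected size of split conformal sets. Ohn (2026) gives minimax rates for highest-density sets under smoothness. C. Gao et al. (2025) obtain distribution-free volume approximations with a slack in coverage. Kalan and Kpotufe (2024) allow a similar slack in Neyman–Pearson classification with an unknown null. We compare with the oracle at the same level. Entropy gives population lower bounds on size (Correia et al., 2024), including a floor whose logarithm grows at rate about $\log K$ in the coverage (Z. Gao et al., 2026). Such floors bind the oracle too, so they do not measure the cost of a finite audit.

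**Techniques.** Counting geometric scales of set size also produces a ratio of logarithms in the online bounds of Srinivas (2025). Mixing a rule with a strictly feasible one is a standard convexity device, used for error constraints by Rigollet and Tong (2011). Our evidence bound follows the logic of sequential sparse recovery (Malloy and Nowak, 2014; Castro, 2014), in which null coordinates must be sampled until rare alternatives are excluded.

The following matrix places the nearest results side by side.

| Work | Labels observed | Efficiency criterion | Lower-bound scope |
|---|---|---|---|
| Ding et al. (2023) | I.i.d. sample | Empirical size | — |
| Oliveira and Saporito (2026) | Bag proportions | Coverage slack | Coverage estimation |
| Han et al. (2026) | Fixed strata or stream | Quantile error; size under regularity | Quantile recovery by threshold rules |
| This work | Adaptive strata, stream or active queries | Ratio to oracle size | Set size of arbitrary rules, with sharp constant |

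## 3 Problem and information model

An instance consists of a real score $s(x,c)$ for $c\in\{1,\dots,K\}$, a source law $P_S$, and a target law $P$ under which every class occurs. The two laws need not be related. Write $Q$ for the target feature law and set
$$F_c(t)=P\{s(X,c)\le t\mid Y=c\},\qquad G_c(t)=Q\{s(X,c)\le t\}.$$
At miscoverage level $a\in(0,1)$, the oracle thresholds and oracle size are
$$q_c^\star(a)=\inf\{t:F_c(t)\ge1-a\},\qquad S(a)=\sum_cG_c(q_c^\star(a)).$$
This is the benchmark $\mathrm{OPT}_s$ of Han et al. (2026). The function $S$ is nonincreasing. Also $1-a\le S(a)\le K$, since the oracle set contains $Y$ with probability at least $1-a$.

**Rules.** A rule $\phi$ includes class $c$ at input $x$ with probability $\phi_c(x)$. Its size and class miscoverages are
$$|\phi|=\sum_c\mathbb E_Q\phi_c(X),\qquad R_c(\phi)=\mathbb E_P[1-\phi_c(X)\mid Y=c].$$
A threshold rule has $\phi_c(x)=\mathbf 1\{s(x,c)\le q_c\}$.

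**Three kinds of query.** An audit knows $\alpha$, $s$, $P_S$ and $Q$. It makes at most $N$ adaptive, possibly randomized queries and returns a rule $\hat\phi$. Each query yields one fresh labeled pair:

1. A *stream* query draws $(X,Y)$ from $P$.
2. A *stratified* query names $c$ and draws $X$ given $Y=c$.
3. An *active* query names $x$ and draws $Y$ given $X=x$.

**Validity and usefulness.** Fix $\delta\in(0,1)$ and a window of levels $W=[a_0,a_1]$ with $0<a_0<a_1<1$. Define
$$\mathcal V=\{R_c(\hat\phi)\le\alpha\text{ for all }c\},\qquad \mathcal U_\rho=\{|\hat\phi|\le\rho S(\alpha)\}.$$
An audit is *valid* if $\Pr(\mathcal V)\ge1-\delta$ for every instance and every $\alpha\in W$. On a given instance, it *loses* the level $\alpha$ if $\Pr(\mathcal V\cap\mathcal U_\rho)<1-\delta$. The audit is run separately for each level, with its whole budget.

We measure sets of levels on the variance-stabilizing scale
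$$\psi(a)=2\arcsin\sqrt a,\qquad \mu(da)=d\psi(a)=\frac{da}{\sigma(a)},\qquad \sigma(a)=\sqrt{a(1-a)}.$$
On $W$, the measure $\mu$ lies between $2$ and $1/\sigma_0$ times length, where $\sigma_0=\min_W\sigma$.

Let $N_{\rm all}(K,\rho,\beta)$ be the least budget of a valid audit whose lost levels have outer $\mu$-measure at most $\beta$ on every instance. Define $N_{\rm thr}$ in the same way for audits that return threshold rules. For such an audit, a level drawn from normalized $\mu$ is lost with probability at most $\beta/\mu(W)$. Coverage is still required at every level.

## 4 What threshold rules can guarantee

At a prescribed level, no budget protects threshold rules from the largest possible sets.

**Proposition 1 (A cliff at one level).** For $K\ge2$ and $\alpha\in W$, there is an instance with $S(\alpha)=1$ on which every valid threshold audit, whatever its budget, returns all $K$ labels with probability at least $1-\delta$.

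*Proof.* Let $X$ be uniform on $\{1,\dots,K\}$, let $s(x,c)=\mathbf 1\{x\ne c\}$, and fix any source law. Under $P_p$, let $Y=X$ with probability $1-p$, and otherwise let $Y$ be uniform on the other labels. Under $P_\alpha$ the oracle returns $\{X\}$. For $p>\alpha$, the only threshold rule covering every class returns all labels. The audit transcripts under $P_p$ and $P_\alpha$ differ by at most $N(p-\alpha)$ in total variation. Let $p\downarrow\alpha$. ∎

The bounds $1-a\le S(a)\le K$ limit how many levels can be near a cliff. For $0<h<\psi(a_0)$, write $\alpha^h=\psi^{-1}(\psi(\alpha)-h)$.

**Proposition 2 (Few levels are sensitive).** For every instance, $d>0$ and $M\ge1$,
$$\mu\{\alpha\in W:S(\alpha)\le M,\ S(\alpha^h)>e^dS(\alpha)\}\le h\Big(1+\frac1d\log\frac M{1-a_1}\Big).$$

*Proof.* Consider the levels in this set whose $\psi$-values have a given residue modulo $h$. If $\alpha'<\alpha$ are two of them, then $S(\alpha')\ge S(\alpha^h)>e^dS(\alpha)$. Their sizes lie in $[1-a_1,M]$, so their number is at most the quantity in parentheses. Integrate over the residue. ∎

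**What the two results suggest.** With $m$ labels per class, simultaneous tolerance limits move the level by about $h=\sqrt{2\log K/m}$. Proposition 2 then predicts lost levels of measure at most about $h\log K/\log\rho$. The next section proves this prediction and shows that no audit improves on it when $\beta$ is fixed.

## 5 Target auditing and the label cost of small sets

The audit below computes two rules. The first is the tolerance rule of Han et al. (2026). The second stops short of any cliff and restores coverage by randomization.

> **Algorithm 1: Hedged target audit**
>
> *Input:* $m\ge1$ true-class scores from each class, with empirical distribution functions $\hat F_c$.
>
> 1. **Tolerance rule.** Let $k$ be the least integer with $\Pr\{\mathrm{Bin}(m,1-\alpha)\ge k\}\le\delta/(2K)$. Let $\hat q_c$ be the $k$th smallest score of class $c$, or $+\infty$ if $k>m$.
> 2. **Hedge.** Put $\eta=\sqrt{\log(8K/\delta)/(2m)}$ and $\check q_c=\inf\{t:\hat F_c(t)\ge1-\alpha-\eta\}$. Include $c$ surely if $s(x,c)\le\check q_c$, and with probability $2\eta/(\alpha+2\eta)$ otherwise.
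> 3. **Selection.** Return the rule with the smaller size under $Q$.

**Theorem 3 (Target-label cost of near-oracle size).** Fix $W$, $\delta$ and $\beta_0<\mu(W)$. Let $\rho>1$ and $0<\beta\le\beta_0$.

**(a)** Algorithm 1 and its tolerance rule are valid for every $m$.

**(b)** Uniformly as $\log K/(1+\log\rho)\to\infty$,
$$N_{\rm thr}(K,\rho,\beta)=(2+o(1))\,\frac{K\log^3K}{\beta^2\log^2\rho}.$$
The tolerance rule attains this budget.

**(c)** Uniformly as $\log(K\beta)/(1+\log\rho)\to\infty$,
$$N_{\rm all}(K,\rho,\beta)=(2+o(1))\,\frac{K\log K\,\log^2(K\beta)}{\beta^2\log^2\rho}.$$
Algorithm 1 attains this budget.

**(d)** Fix one level $\alpha\in(0,1)$. For all large $K$ and all $0<\varepsilon\le1$, consider audits that ensure $\mathcal V$ and $|\hat\phi|\le(1+\varepsilon)S(\alpha)$ together with probability at least $1-\delta$ on every instance. Their least budget is
$$\Theta(K^3\varepsilon^{-2}\log K).$$
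The same holds for the additive requirement $|\hat\phi|\le S(\alpha)+\varepsilon$. The constants depend only on $\alpha$ and $\delta$.

Both $\rho$ and $\beta$ may vary with $K$, and $\rho$ may tend to one at any speed. For fixed $\beta$, parts (b) and (c) agree. Randomized sets change the leading term only when $\beta$ is polynomially small in $K$.

The hard laws in (c) and (d) satisfy the regularity conditions of Han et al. (2026) with constants independent of $K$. Their class score densities are bounded below, and $G_c(t)=t$ on $[0,1]$. Their class probabilities are nearly equal and may be revealed to the audit.

**Corollary 4 (Inflation at the quantile-recovery budget).** Fix $0<\beta<\mu(W)$ and $\gamma\in(0,1)$. For every sufficiently large constant $\tau$ and all large $K$, the best factor $\rho$ attainable with $\tau K\log K$ labels and lost measure at most $\beta$ satisfies
$$K^{(1-\gamma)\sqrt{2/\tau}/\beta}\le\rho\le K^{(1+\gamma)\sqrt{2/\tau}/\beta}.$$

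*Proof.* Substitute each endpoint in Theorem 3(c). The ratio $\log(K\beta)/(1+\log\rho)$ tends to $\beta\sqrt{\tau/2}/(1\pm\gamma)$, which is large when $\tau$ is large. ∎

**Why the bounds match.** In the hard source law, the true label has rank $j$ with probability of order $1/(j\log K)$ over a long range of ranks. The log oracle size then rises with slope $\Lambda\approx\log K/\beta$ across a whole interval of levels. The target differs from the source on a vanishing fraction of classes, some of which move a little mass to poor ranks. These classes barely affect the oracle size, but the audit must cover all of them.

Suppose the audit inflates an unchanged class by a factor $e^y$. It must then exclude a perturbation of size $y/\Lambda$ at odds of about $K$ to one, which costs $2\Lambda^2y^{-2}\log K$ labels. The average of $y$ is at most about $\log\rho$, so convexity gives the total. A cyclic construction makes all three kinds of query equally informative.

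Only one logarithm comes from simultaneous confidence. The other two remain under the usual conformal requirement.

**Theorem 5 (Conformal validity).** Fix $\rho>1$ and $0<\beta<\mu(W)$. Consider procedures that draw $m$ examples from each class and satisfy $\mathbb ER_c(\hat\phi)\le\alpha$ for every class, instance and $\alpha\in W$. Require $\mathbb E|\hat\phi|\le\rho S(\alpha)$ on every instance, outside a set of levels of measure at most $\beta$. The least such $m$ is $\Theta(\log^2K)$, and Mondrian calibration attains this order. The lower bound is witnessed by an instance whose target equals its source.

## 6 Discussion and limitations

The theorems separate two causes of large audited sets. A cliff at the chosen level can be handled by randomization, at a cubic label cost. Steady geometric growth of the oracle size affects a whole range of levels, and there the classical tolerance rule is already asymptotically optimal.

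The results are minimax and asymptotic. They do not predict the inflation on a particular dataset, and we report no experiments. The window and the confidence are fixed. The upper bounds compete with the fixed-score oracle and use stratified samples, so rare classes in a stream still carry an acquisition cost. Theorem 3(d) and Theorem 5 identify orders but not constants, and Theorem 5 assumes fixed class counts. The hedge adds labels at random, which some applications will not accept.

## 7 Conclusion

Recovering all class quantiles and returning small sets have different label complexities. The first costs order $K\log K$. A constant-factor approximation of the oracle size costs order $K\log^3K$ at most levels, and order $K^3\log K$ at a prescribed level. An audit budget based on quantile accuracy alone can leave the sets polynomially too large.

## Appendix A. Proofs

We prove Theorem 3(b) and (c) together. Put $r=\log\rho$. Let $L=\log K$ in the *threshold case* and $L=\log(K\beta)$ in the *randomized case*. The claimed budget in both cases is $(2+o(1))K\log K\,(L/(\beta r))^2$.

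Fix an integer $B$, large in terms of $W$ and $\beta_0$, and put $\zeta=1/B$. Constants in $O(\cdot)$ depend only on $W$. With $B$ fixed, we take $L/(1+r)$ sufficiently large. The notation $o(1)$ refers to this limit and is uniform over levels, instances and audits. Since $\beta<\pi$, the limit forces $K\to\infty$ and $r=o(\log K)$. We let $B\to\infty$ at the end.

### A.1 Validity

The event $\hat q_c<q_c^\star(\alpha)$ requires at least $k$ scores strictly below $q_c^\star(\alpha)$. Each score lies there with probability at most $1-\alpha$. By the choice of $k$ and a union bound, the tolerance rule covers all classes with probability at least $1-\delta/2$.

The DKW inequality (Massart, 1990) states that $\Pr\{\|\hat F_c-F_c\|_\infty>x\}\le2e^{-2mx^2}$. Hence all $K$ empirical distribution functions are $\eta$-accurate with probability at least $1-\delta/4$. On that event,
$$\check q_c\le q_c^\star(\alpha),\qquad F_c(\check q_c)\ge1-\alpha-2\eta.$$
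The hedge therefore has miscoverage at most $(\alpha+2\eta)\cdot\alpha/(\alpha+2\eta)=\alpha$ in every class, and
$$|\phi^{\rm hedge}|\le S(\alpha)+2\eta K/\alpha.\tag{1}$$
Thus, with probability at least $1-3\delta/4$, both rules cover every class and (1) holds. This proves part (a). Choosing $m$ so that $2\eta K/\alpha\le(1-\alpha)\varepsilon$ proves both upper bounds in part (d). ∎

### A.2 Sufficiency in Theorem 3(b) and (c)

Take
$$m=\Big\lceil2(1+\sqrt\zeta)^2\log K\Big(\frac L{\beta r}\Big)^2\Big\rceil,\qquad \Delta=\sqrt{\frac{2\log K}m}\le\frac{\beta r}{(1+\sqrt\zeta)L}=o(1).$$
Fix $\alpha\in W$, and write $\sigma=\sigma(\alpha)$ and $\ell=\log(2K/\delta)$. Bernstein's inequality gives
$$\frac km\le1-\alpha+\sigma\sqrt{\frac{2\ell}m}+\frac{\ell+1}m=1-\alpha+(1+o(1))\sigma\Delta<1.$$
The event $\hat q_c>q_c^\star(a)$ means that fewer than $k$ scores are at most $q_c^\star(a)$. For $1-a>k/m$, Hoeffding's inequality gives
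$$\Pr\{\hat q_c>q_c^\star(a)\}\le\exp\{-2m(1-a-k/m)^2\}.$$

Put $h_1=(1+\zeta)\Delta$, $h_2=(2+1/\sigma_0)\Delta$ and $\alpha_i=\alpha^{h_i}$. Then $\alpha-\alpha_i=(1+o(1))\sigma h_i$. The gap $1-\alpha_i-k/m$ is at least $\zeta\sigma_0\Delta/2$ for $i=1$ and at least $\Delta$ for $i=2$. The two probabilities are therefore at most $K^{-2\nu}$ and $K^{-4}$, where $\nu=\zeta^2\sigma_0^2/2$.

A union bound shows that, with probability $1-o(1)$, no $\hat q_c$ exceeds $q_c^\star(\alpha_2)$. Apply Markov's inequality to
$$\sum_c\mathbf 1\{\hat q_c>q_c^\star(\alpha_1)\}\,\{G_c(q_c^\star(\alpha_2))-G_c(q_c^\star(\alpha_1))\}.$$
It follows that, with probability $1-o(1)$,
$$|\phi^{\rm tol}|\le S(\alpha_1)+K^{-\nu}\{S(\alpha_2)-S(\alpha_1)\}.\tag{2}$$

Suppose that
$$S(\alpha_1)\le e^{(1-\zeta)r}S(\alpha)\quad\text{and}\quad S(\alpha_2)\le e^{Br}S(\alpha).\tag{3}$$
Since $e^{Br}-1\le Bre^{Br}$ and $r=o(\log K)$, inequality (2) gives
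$$\frac{|\phi^{\rm tol}|}{S(\alpha)}\le e^{(1-\zeta)r}+K^{-\nu}Bre^{Br}\le e^{(1-\zeta)r}+\zeta r\le\rho.$$
The total failure probability is at most $3\delta/4+o(1)$, so a level satisfying (3) is not lost.

Every lost level also has $S(\alpha)\le e^L$. In the threshold case this holds because $e^L=K$. In the randomized case, suppose $S(\alpha)>e^L=K\beta$. Since $\eta\le\Delta$, the excess in (1) is at most $2K\beta r/(a_0L)\le(\rho-1)S(\alpha)$. The hedge then succeeds.

Apply Proposition 2 with $M=e^L$ to each way that (3) can fail. The lost levels have measure at most
$$h_1\Big(1+\frac{L+O(1)}{(1-\zeta)r}\Big)+h_2\Big(1+\frac{L+O(1)}{Br}\Big)\le(1+O(\zeta))\frac{\Delta L}r\le\beta.$$
The budget is $Km$, which proves both upper bounds. ∎

### A.3 The hard family

**The score profile.** Put
$$n=\lfloor K/B\rfloor,\qquad \beta_1=(1+\sqrt\zeta)\beta\le\mu(W),\qquad \Lambda=L/\beta_1,\qquad z_i=\lfloor Be^{i\zeta L}\rfloor\quad(0\le i<B).$$
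Then $\Lambda\to\infty$ and $z_{B-1}\le B(\pi K)^{1-\zeta}\le n/2$. Choose any $\bar a$ with $[\psi(\bar a)-\beta_1,\psi(\bar a)]\subseteq\psi(W)$. For $z_0\le z\le z_{B-1}$, define
$$T(z)=\psi^{-1}\Big(\psi(\bar a)-\frac1\Lambda\log\frac zB\Big)\in W,\qquad\text{so that}\qquad T'(z)=-\frac{\sigma(T(z))}{\Lambda z}.$$

Let $F$ be the piecewise linear distribution function on $[0,1]$ that interpolates $F(0)=0$, $F(1)=1$, and $F(z/n)=1-T(z)$ at the integers $z_0\le z\le z_{B-1}$. Its density $f$ is positive and constant on each cell $[j/n,(j+1)/n)$. Write $u(a)=F^{-1}(1-a)$.

The derivative of $\log\sigma(T(z))$ with respect to $\log z$ is $O(1/\Lambda)$. Hence $|T'|$ is decreasing. Since $z\ge B$, both $|T'|$ and $\sigma(T)$ change by a factor $1+O(\zeta)$ across a unit interval. The mean value theorem gives, away from cell boundaries,
$$-\frac{d\,\psi(1-F(v))}{d\log v}=\frac{1+O(\zeta)}\Lambda\qquad(z_0<nv<z_{B-1}).\tag{4}$$

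In the randomized case, $f$ is nonincreasing. To see this, compare the masses of consecutive cells:

- Each of the first $B$ cells has mass at least $(1-a_1)/B$, which exceeds $|T'(B)|$.
- The cells between $z_0$ and $z_{B-1}$ have decreasing masses. Since $\Lambda\le LKe^{-L}$, each mass is at least $\sigma_0/(\Lambda z_{B-1})\ge\sigma_0e^{\zeta L}/(BLK)\ge2/n$.
- Each remaining cell has the same mass, which is at most $2/n$.

**The hard levels.** Put $b_i=T(z_i)$, so that $u(b_i)=z_i/n$. Let $I$ be the set of levels $\alpha$ such that
$$z_{i-1}e^{\zeta^2L}\le n\,u(\alpha)\le z_ie^{-\zeta^2L}\quad\text{for some }1\le i<B.\tag{5}$$
For such a level, call $b=b_i$ its *cut*. Each of these $B-1$ ranges has logarithmic length at least $(1-3\zeta)\zeta L$. By (4),
$$\mu(I)\ge(1-O(\zeta))\beta_1\ge(1+\sqrt\zeta/2)\beta,\qquad 0\le\alpha-b=O(\zeta).\tag{6}$$

**The source law.** Split the classes into $n$ blocks, indexed by $j=0,\dots,n-1$, with sizes $B_j\in\{B,B+1\}$. For $x\in[0,1)$ and $c$ in block $j$, set
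$$s(x,c)=(x-j/n)\bmod1,\qquad P_0(dx,c)=\frac{f(s(x,c))}{nB_j}\,dx.$$
For each $x$, the $n$ block scores visit every cell exactly once. Thus $Q$ is uniform, $G_c(v)=v$ on $[0,1]$, and $F_c=F$. For the same reason, the answer to every query of each kind satisfies
$$P_0\{s(X,Y)\ge u(b_i)\mid\text{query}\}=b_i.\tag{7}$$
Take $P_S=P_0$.

**The perturbations.** For $c$ in block $j$, let $g_c(c')$ equal $1$ if $c'=c$, equal $-1/(B_j-1)$ on the rest of block $j$, and equal $0$ elsewhere. For a cut $b$, put
$$\xi_{c,b}(x,c')=g_c(c')\big(\mathbf 1\{s(x,c')\ge u(b)\}-b\big).$$
For $0<t<1$, the *tilt* $(c,b,t)$ multiplies $P_0$ by $1+t\xi_{c,b}$. It changes only block $j$. It preserves the law of $X$ because $g_c$ sums to zero on the block. It preserves the law of $Y$ by (7). In particular, $\xi_{c,b}$ has mean zero under $P_0$ for every query.

Below, rules are threshold rules in the threshold case and arbitrary in the randomized case. Call $v_c=\mathbb E_Q\phi_c$ the *cost* of class $c$.

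**Lemma 6 (Small inflation tolerates only small tilts).** Let $\alpha\in I$ have cut $b$, and write $\sigma=\sigma(\alpha)$. Suppose $v_c\le u(\alpha)e^y$ with $0\le y\le\zeta^2L/2$. Under the tilt $(c,b,t)$,
$$R_c(\phi)\ge\alpha-(1+O(\zeta))\frac{\sigma y}\Lambda+(1-O(\zeta))\sigma^2t.$$

*Proof.* Let $R^0$ be the class-$c$ miscoverage under $P_0$. Let $R^{\rm tail}$ be the part of it that comes from scores at least $u(b)$. Then
$$R^0\ge1-F(v_c),\qquad R^{\rm tail}\ge b-v_c/u(b).\tag{8}$$
For a threshold rule, the first bound is an equality, and $R^{\rm tail}=b$ whenever $v_c\le u(b)$. In the randomized case, $f$ is nonincreasing. The interval $[0,v_c]$ therefore maximizes coverage at cost $v_c$, and $f\le1/u(b)$ on the tail. This proves (8) in both cases.

Put $v=u(\alpha)e^y$ and $a=1-F(v)\in[b,\alpha]$. Under the tilt,
$$R_c(\phi)=(1-tb)R^0+tR^{\rm tail}\ge a+t\{b(1-a)-v/u(b)\}.$$
By (5), $v/u(b)\le e^{-\zeta^2L/2}=o(1)$. By (6), $b(1-a)\ge(1-O(\zeta))\sigma^2$. Finally, (4) and (6) give $\alpha-a\le(1+O(\zeta))\sigma y/\Lambda$. ∎

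### A.4 The evidence required by an adaptive audit

**The prior.** Use the amplitudes $t\in\{i\zeta r/\Lambda:1\le i\le B^3\}$. The largest is $\bar t=B^2r/\Lambda=o(1)$. Each block has at most $H=B^5$ tilts $(c,b,t)$.

Independently for each block, let $\omega_j=0$ with probability $1-K^{-\zeta}$. Otherwise let $\omega_j$ be a uniformly chosen tilt of that block. The target $P_\omega$ applies all chosen tilts. A block with $\omega_j=0$ is *null*, and so are its classes. This prior does not depend on $\alpha$.

**The information budget.** Pad the audit to exactly $N$ queries, with answers $(X_i,Y_i)$. Define
$$V_{c,b}=\sum_{i=1}^N\mathbb E_0[\xi_{c,b}^2\mid\text{query }i],\qquad Z_{c,b,t}=-\sum_{i=1}^N\log\{1+t\xi_{c,b}(X_i,Y_i)\}.$$
Since $\sum_cg_c(c')^2\le B/(B-1)$ for every $c'$, equation (7) gives, on every transcript,
$$\sum_cV_{c,b}\le\frac B{B-1}\,b(1-b)N.\tag{9}$$

**Lemma 7 (Evidence).** Under the prior, the following holds with probability $1-o(1)$. Either $\mathcal V$ fails, or at least $(1-\zeta)K$ null classes $c$ have this property: every tilt $(c,b,t)$ in the prior under which $\hat\phi$ would undercover $c$ satisfies
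$$t^2V_{c,b}\ge2(1-6\zeta)\log K.$$

*Proof.* Both marginals of $P_\omega$ equal those of $P_0$. For each kind of query, the likelihood ratio of an answer $(x,c')$ is therefore $dP_\omega/dP_0(x,c')$. This ratio involves only the block of $c'$. The audit's choice of queries contributes no factor depending on $\omega$. Hence the $\omega_j$ remain independent given the transcript, in which we include the audit's random seed.

Let $p_j$ be the posterior probability that $\hat\phi$ undercovers some class of block $j$. Given the transcript, this event depends only on $\omega_j$. The posterior probability of $\mathcal V$ is thus $\prod_j(1-p_j)$, and
$$\Pr\Big\{\mathcal V\text{ and }\sum_jp_j>\log K\Big\}\le1/K.$$
We may assume $\sum_jp_j\le\log K$. Then at most $K^{1-\zeta}\log K$ blocks have $p_j>K^{\zeta-1}$.

The expected number of non-null blocks is $nK^{-\zeta}$. By Markov's inequality, the expected number of blocks whose posterior null probability is below $1/2$ is at most $2nK^{-\zeta}$.

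Now condition on any $\omega$ with $\omega_j=0$, and take a tilt $(c,b,t)$ of block $j$. Given the past and the current query, $\xi_{c,b}(X_i,Y_i)$ has the same law as under $P_0$, because it vanishes outside block $j$. It is centered and bounded by one in absolute value. For $|z|\le\bar t$, Taylor's theorem gives
$$(1+z)^{-\zeta}\le1-\zeta z+\tfrac12\zeta(1+2\zeta)z^2.$$
Taking conditional expectations one query at a time yields
$$\mathbb E\exp\{\zeta Z_{c,b,t}-\tfrac12\zeta(1+2\zeta)t^2V_{c,b}\}\le1.$$
Except with probability $HK^{-\zeta^2}$, every tilt of this null block therefore satisfies
$$Z_{c,b,t}\le\tfrac12(1+2\zeta)t^2V_{c,b}+\zeta\log K.\tag{10}$$

Apply Markov's inequality to the three expected counts. Outside an event of probability $o(1)$, all but $o(n)$ blocks are null, have posterior null probability at least $1/2$, have $p_j\le K^{\zeta-1}$, and satisfy (10). These blocks contain at least $(1-\zeta)K$ classes.

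In such a block, a tilt that causes undercoverage has posterior probability at most $p_j$. Its posterior odds against the null are at least $K^{-\zeta}H^{-1}e^{-Z_{c,b,t}}$ and at most $2K^{\zeta-1}$. Hence $Z_{c,b,t}\ge(1-3\zeta)\log K$. Combining this with (10) proves the lemma. ∎

### A.5 Necessity in Theorem 3(b)–(d)

**Lemma 8.** There is a constant $C$, depending only on $W$, with the following property. If
$$N\le(2-C\zeta)K\log K\,(\Lambda/r)^2,$$
then at every $\alpha\in I$ the prior-average probability of $\mathcal V\cap\mathcal U_\rho$ is $o(1)$.

*Proof.* Let $b$ be the cut of $\alpha$, and write $\sigma=\sigma(\alpha)$. Let $K_0$ and $K_1$ count the null and non-null classes. Since $\mathbb EK_1=K^{1-\zeta}$, we have $K_1\le K^{1-\zeta/2}$ with probability $1-o(1)$. Suppose that this bound, the event of Lemma 7, and $\mathcal V\cap\mathcal U_\rho$ all hold. We show that $N$ exceeds the stated budget. Put $y_c=\log\{v_c/u(\alpha)\}$.

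*The null classes have small average inflation.* A tilt changes the miscoverage of any rule by at most $\bar t$. A non-null class therefore has oracle cost at most $u(\alpha-\bar t)$. By (8) and $\mathcal V$, it also has $v_c\ge u(\alpha+\bar t)$. Since $\Lambda\bar t=B^2r=o(L)$, equations (4) and (5) place both quantities within a factor $e^{Ar}$ of $u(\alpha)$, where $A=2B^2/\sigma_0$.

A null class has oracle cost $u(\alpha)$, and (8) and $\mathcal V$ give $y_c\ge0$. The event $\mathcal U_\rho$ now implies
$$\sum_{c\text{ null}}e^{y_c}\le\rho K_0+K_1(\rho e^{Ar}-e^{-Ar})\le\rho\{K_0+K_1(2A+1)re^{Ar}\}\le\rho K_0(1+\zeta r).$$
The last step uses $K_1\le K^{1-\zeta/2}$ and $r=o(\log K)$. By Jensen's inequality,
$$\sum_{c\text{ null}}y_c\le(1+\zeta)Kr.\tag{11}$$

*Small inflation requires many labels.* By (11), at most $\zeta K$ null classes have $y_c>2Br$. Remove them from the classes supplied by Lemma 7. This leaves a set $\mathcal G$ of at least $(1-2\zeta)K$ classes.

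For $c\in\mathcal G$ we have $0\le y_c\le2Br\le\zeta^2L/2$. Lemma 6 gives a positive multiple $t_c$ of $\zeta r/\Lambda$ such that $c$ is undercovered under the tilt $(c,b,t_c)$ and
$$t_c\le(1+O(\zeta))\frac{y_c}{\sigma\Lambda}+\frac{\zeta r}\Lambda.$$
For large $B$ this is at most $\bar t$, so the tilt belongs to the prior. By (11),
$$\sum_{c\in\mathcal G}t_c\le(1+O(\zeta))\frac{Kr}{\sigma\Lambda}.$$
Now use (6), (9), Lemma 7 and the convexity of $t^{-2}$:
$$(1+O(\zeta))\sigma^2N\ge\sum_{c\in\mathcal G}V_{c,b}\ge2(1-6\zeta)\log K\,\frac{|\mathcal G|^3}{(\sum_{\mathcal G}t_c)^2}\ge(2-O(\zeta))\,\sigma^2K\log K\,\frac{\Lambda^2}{r^2}.$$
This contradicts the assumed budget when $C$ is large enough. ∎

**Parts (b) and (c).** Take $\bar a=a_1$ and a budget as in Lemma 8. By Markov's inequality, each $\alpha\in I$ is lost with prior probability $1-o(1)$. The prior has finite support. Replace each lost set by a measurable hull and integrate over $I$. By (6), some $P_\omega$ loses levels of outer measure at least $(1-o(1))\mu(I)>\beta$. Substituting $\Lambda=L/\{(1+\sqrt\zeta)\beta\}$ and letting $B\to\infty$ proves both lower bounds. ∎

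**Part (d).** Since $S(\alpha)\ge1-\alpha$, either size requirement implies $\mathcal U_\rho$ with $r=\varepsilon/(1-\alpha)$, which is bounded. Choose $W$ with $\alpha$ in its interior, and fix a large $B\ge C$. Use the randomized case with $\beta=e^L/K$, where $L$ is a constant large enough that the probability in Lemma 8 is below $1-\delta$.

Pick an integer $z\in[z_0e^{\zeta^2L},z_1e^{-\zeta^2L}]$, and define $\bar a$ by
$$\psi(\bar a)=\psi(\alpha)+\Lambda^{-1}\log(z/B).$$
This choice is admissible for large $K$, because $\beta_1\to0$. It gives $u(\alpha)=z/n$, so $\alpha\in I$. Lemma 8 shows that success on every instance requires $N>K\log K\,(\Lambda/r)^2$. Since $\Lambda\ge KLe^{-L}/2$, this budget is $\Omega(K^3\varepsilon^{-2}\log K)$. ∎

### A.6 Proof of Theorem 5

**Sufficiency.** Mondrian calibration uses the order statistic of rank $k=\lceil(m+1)(1-\alpha)\rceil$, which is at most $m$ for large $m$. Exchangeability gives $\mathbb ER_c\le\alpha$.

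By the quantile transform, its class-$c$ threshold has the law of $q_c^\star(\hat a)$, where $1-\hat a$ is the $k$th smallest of $m$ independent uniform variables. Therefore $\mathbb E|\hat\phi|=\mathbb ES(\hat a)$. Moreover $\alpha-\hat a\le D_m+2/m$, where $D_m$ is the Kolmogorov distance between the empirical and true laws of the uniform sample.

Put $R=\log\{K/(1-a_1)\}$ and $\Gamma=5R/(\sigma_0\beta)$. Call $\alpha\in W$ *steep* if
$$\log S(a)-\log S(\alpha)>\Gamma(\alpha-a)\quad\text{for some }0<a<\alpha.$$
The function $\log S$ decreases by at most $R$ on $(0,a_1]$. Any disjoint family of witnessing intervals $[a,\alpha]$ thus has total length at most $R/\Gamma$. By Vitali's covering lemma, the steep levels have outer length at most $5R/\Gamma$, and hence outer $\mu$-measure at most $\beta$.

At every other level,
$$\mathbb ES(\hat a)\le S(\alpha)\,\mathbb E\exp\{\Gamma(D_m+2/m)\}.$$
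By the DKW inequality, the last expectation is at most $\rho$ once $m/\Gamma^2$ exceeds a constant depending on $\rho$. Hence $m=O(\log^2K)$ suffices.

**Necessity.** Use the randomized case of Appendix A.3 with a fixed large $B$. Then $\Lambda=\Theta(\log K)$. Fix $\alpha\in I$, its cut $b$, and a class $c$. Put $y=\max\{0,\log(v_c/u(\alpha))\}$ and $C_1=4/(\zeta^2\beta)$. Under the tilt $(c,b,t)$, every rule satisfies
$$R_c(\phi)\ge\alpha+\sigma_0^2t/2-C_1y/\Lambda.$$
For $y\le\zeta^2L/2$ this follows from Lemma 6. For larger $y$ the right side is negative.

Set $t=\kappa/\Lambda$ with $\kappa=2C_1\{1+\log(1+\rho)\}/\sigma_0^2$. Then $t<1$ for large $K$. Write $\mathbb E_1$ for expectation under this tilt. Conformal validity forces
$$\mathbb E_1y\ge1+\log(1+\rho).$$

Bounding each relative entropy by the $\chi^2$ divergence, the tilted sample has relative entropy at most
$$mt^2b(1-b)\frac B{B-1}\le\frac{mt^2}2$$
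with respect to the untilted sample. Suppose $m\le\Lambda^2/\kappa^2$. The variational inequality $\mathbb E_1y\le\mathrm{KL}+\log\mathbb E_0e^y$ then gives $\mathbb E_0e^y>1+\rho$.

Since $e^y\le1+v_c/u(\alpha)$, we obtain $\mathbb E_0v_c>\rho\,u(\alpha)$. Summing over classes gives $\mathbb E_0|\hat\phi|>\rho S(\alpha)$ at every $\alpha\in I$, on the instance $P=P_S=P_0$. Because $\mu(I)>\beta$, the least $m$ is $\Omega(\log^2K)$. ∎
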